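\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{aspt}[thm]{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
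\newcommand{\eps}{\varepsilon}
\newcommand{\wn}[1]{[\![#1]\!]}

\begin{document}
\title{Dimension independent Wasserstein contraction of\\ MALA-within-Gibbs for strongly log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MALA-within-Gibbs sampler visits the blocks of a vector in a fixed order and applies a Metropolis adjusted Langevin step to each. Tong, Morzfeld and Marzouk obtained a dimension independent convergence rate for it by assuming sparse conditional structure, bounded gradients and block-wise log-concavity. They raised the question of whether log-concavity could replace the last condition. We show that strong log-concavity suffices, that the gradient bound can be dropped, and that sparsity can be relaxed to summability of the interactions. If the target is $\lambda$-strongly log-concave and the step size $\tau$ is below a dimension independent threshold, each sweep shrinks the 2-Wasserstein distance to the target by the factor $1-(1-\delta)\lambda\tau$, from every initial distribution. The rate is optimal to first order in $\tau$. We also show that it is essential to measure the distance to the target: two chains with arbitrary starting points can move apart, even under block-wise log-concavity. The proof uses a coupling in which the effect of rejections is absorbed by the stationary distribution.
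\end{abstract}

\noindent\textbf{Keywords:} Markov chain Monte Carlo, high-dimensional distributions, deterministic scan, optimal transport

\section{Introduction}
Markov chain Monte Carlo (MCMC) methods approximate a probability distribution by simulating a Markov chain that leaves it invariant. When a Metropolis--Hastings chain moves all variables at once, its step size usually has to shrink as the dimension grows. A common remedy is to split the variables into small blocks and update them in turn. If each block is updated by the Metropolis adjusted Langevin algorithm (MALA), the result is the MALA-within-Gibbs sampler.

Tong, Morzfeld and Marzouk \cite{TMM} showed by a coupling argument that the step size and the convergence rate of this sampler can be independent of the dimension. Their theorem has three main hypotheses. Each block interacts with a bounded number of other blocks, the block gradients of the log density are bounded, and the target is block-wise log-concave. The last condition is a form of diagonal dominance, and it fails for simple Gaussian smoothness priors. The authors of \cite{TMM} name the relaxation of the gradient bound and the passage to ordinary log-concavity as desirable extensions.

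We carry out both extensions in Section~\ref{sec:theory}, and we also remove sparsity. Let $P$ be the transition kernel of one sweep. For a $\lambda$-strongly log-concave target $\pi$ with summable interactions, Theorem~\ref{thm:main} gives
\[
W_2(\mu P,\pi)\le \bigl(1-(1-\delta)\lambda\tau\bigr)\,W_2(\mu,\pi)
\]
for every distribution $\mu$ with finite second moment and every $\tau\le\tau_0$, where $\tau_0$ does not depend on the dimension. There is no prefactor, additive error or warm start. The theorem has a weighted form that controls individual blocks. We also examine the contraction between two arbitrary chains stated in \cite{TMM}. Without the gradient bound it remains true when the matrix that defines block-wise log-concavity is constant, and it is false in general.

Section~\ref{sec:lit} compares these results with other work on coordinate-wise and Metropolis adjusted samplers. Section~\ref{sec:practice} describes posterior distributions that are covered, and gives consequences for marginals and autocorrelation times. All proofs are in the appendix.

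\section{Notation, assumptions, and background}
The target is a probability density $\pi=e^{-U}$ on $\R^n$. A vector $\x\in\R^n$ is divided into blocks $\x_1,\dots,\x_m$, each of dimension at most $q$. The blocks may be numbered in any order.

\subsection{Notation}
We write $\g_j=\nabla_{\x_j}U$ and $\bH_{ij}=\nabla^2_{\x_i,\x_j}U$. The symbol $\|\cdot\|$ is the Euclidean norm or the associated operator norm, and
\[
|\x|=(\|\x_1\|,\dots,\|\x_m\|)\in\R^m
\]
is the vector of block norms. Inequalities between vectors in $\R^m$ hold entry by entry. A vector that belongs to one block is regarded as an element of $\R^n$ whose other blocks vanish. For a random variable or vector $Y$ we set $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$. The distance $W_2(\mu,\nu)$ is the minimum of $\|\x-\z\|_{L^2}$ over all pairs with $\x\sim\mu$ and $\z\sim\nu$.

\subsection{Assumptions}
Throughout, $U$ is twice continuously differentiable. Our two structural requirements, made precise in Section~\ref{sec:accept}, are that
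\begin{enumerate}[(i)]
\item the total interaction of any one block with all blocks is bounded;
\item $U$ is strongly convex.
\end{enumerate}

\subsection{Background: MALA-within-Gibbs and block-wise log-concavity}
For a step size $\tau>0$ and a vector $\xi$ in block $j$, define the proposed increment
\[
\h_j(\x,\xi)=-\tau\g_j(\x)+\sqrt{2\tau}\,\xi .
\]
With $\h=\h_j(\x,\xi)$, the acceptance probability is
\[
\alpha_j(\x,\xi)=\min\left\{1,\frac{\pi(\x+\h)\exp(-\frac1{4\tau}\|\h-\tau\g_j(\x+\h)\|^2)}{\pi(\x)\exp(-\frac1{4\tau}\|\h+\tau\g_j(\x)\|^2)}\right\}.
\]
To update block $j$, one draws a standard Gaussian $\xi$ and replaces $\x$ by $\x+\h_j(\x,\xi)$ with probability $\alpha_j(\x,\xi)$. Each such update preserves $\pi$. A \emph{sweep} updates blocks $1,\dots,m$ in turn. Its kernel is $P$, and $\x^k$ is the state after $k$ sweeps.

In this notation, the hypotheses of \cite[Theorem 3.6]{TMM} are as follows.
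\begin{enumerate}[(T1)]
\item Each $j$ belongs to a set $\mathcal I_j$ of at most $S$ indices such that $\bH_{ij}\equiv0$ for $i\notin\mathcal I_j$.
\item $\|\bH_{ij}\|\le H_v$, and the diagonal blocks $\bH_{jj}$ are $H_v$-Lipschitz.
\item $\|\g_j\|\le M_v$.
\item There are symmetric $m\times m$ matrices $\B(\x)\succeq\lambda_H\I$, with $\lambda_H>0$ and bounded entries, such that $\bH_{jj}(\x)\succeq B_{jj}(\x)\I$ and $\|\bH_{ij}(\x)\|\le-B_{ij}(\x)$ for $i\neq j$.
\end{enumerate}
Condition (T4) is block-wise log-concavity. The conclusion is that, for $\delta>0$ and small $\tau$, two chains can be coupled so that
\begin{equation}\label{eq:TMM}
\sum_{j}\bigl(\E\|\x^k_j-\z^k_j\|\bigr)^2\le\bigl(1-(1-\delta)\lambda_H\tau\bigr)^{2k}\sum_j\bigl(\E\|\x^0_j-\z^0_j\|\bigr)^2 .
\end{equation}
Convergence to $\pi$ follows by taking $\z^0\sim\pi$.

Condition (T4) gives $\bu^T\nabla^2U\bu\ge|\bu|^T\B|\bu|\ge\lambda_H\|\bu\|^2$. The gradient is then unbounded, so no positive density on $\R^n$ satisfies both (T3) and (T4). To cover any such density, one has to dispense with (T3).

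\section{Dimension independent acceptance and Wasserstein contraction}\label{sec:theory}
We first state our assumptions and bound the rejection probability uniformly in the state. We then give the contraction theorem, and finally return to pairs of chains.

\subsection{Dimension independent acceptance rate with unbounded gradients}\label{sec:accept}
\begin{aspt}[Summable interactions]\label{as:sum}
There are a constant $L$, a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, and numbers $t_{ijl}\ge0$, symmetric in $i,j,l$, with the following properties.
\begin{enumerate}[(i)]
\item The matrix $\A$ with entries $a_{ij}=\sum_lt_{ijl}$ has row sums one, and $a_{jj}\ge\frac12$.
\item For all $i,j,\x,\z$,
\[
\|\bH_{ij}(\x)\|\le La_{ij},\qquad \|\bH_{ij}(\x)-\bH_{ij}(\z)\|\le\sum_lt_{ijl}\,\omega(\|\x_l-\z_l\|).
\]
\end{enumerate}
\end{aspt}
Part (i) is a normalization. The assumption contains the sparse setting of \cite{TMM}, and it also permits every block to interact with every other block.

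\begin{lem}\label{lem:examples}
Assumption~\ref{as:sum} holds in each of the following cases.
\begin{enumerate}[(a)]
\item Conditions {\rm(T1)} and {\rm(T2)} hold. One can take $L=2S^2H_v$ and $\omega(r)=6S^2H_v\sqrt r$.
\item $U$ is $C^3$, and $\sum_j\sup\|\bH_{ij}\|\le L_2$ and $\sum_{j,l}\sup\|\nabla^3_{\x_i,\x_j,\x_l}U\|\le L_3$ for all $i$, where $L_2,L_3>0$. One can take $L=12L_2$ and $\omega(r)=4L_3r$.
\end{enumerate}
\end{lem}

\begin{aspt}[Strong log-concavity]\label{as:convex}
There is $\lambda>0$ such that $\nabla^2U(\x)\succeq\lambda\I$ for all $\x$.
\end{aspt}

\begin{prop}[Block acceptance]\label{prop:accept}
Under Assumptions~\ref{as:sum} and~\ref{as:convex}, if $\tau L\le1$, then for every state $\x$ and every block $j$,
\[
\E\,\alpha_j(\x,\xi)\ge1-\tfrac12Lq\tau .
\]
\end{prop}
The corresponding bound in \cite[Proposition 3.3]{TMM} is $1-M\sqrt\tau$, with $M$ depending on the gradient bound. Convexity makes that hypothesis unnecessary. As the proof shows, a proposal that is much longer than its noise component is always accepted.

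\subsection{Dimension independent convergence rate}
For $\theta\in[0,1]$, call weights $w_1,\dots,w_m>0$ \emph{$\theta$-regular} if $w_i\le e^\theta w_j$ whenever $a_{ij}>0$. Constant weights are $0$-regular. Our small parameter is
\[
\eps=\sqrt\tau+\omega(\sqrt\tau).
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:sum} and~\ref{as:convex}, there is a constant $C$, bounded by a universal polynomial in $q$, $L$ and $1/\lambda$, such that the following holds when $C\eps\le1$. Let $(\x^0,\z^0)$ be any pair with $\E\|\x^0\|^2<\infty$ and $\z^0\sim\pi$. The MALA-within-Gibbs iterates $\x^k$ can be coupled with random vectors $\z^k\sim\pi$ so that, for all $k$, all $\theta\in[0,1]$ and all $\theta$-regular weights,
\begin{equation}\label{eq:main}
\sum_jw_j\E\|\x^k_j-\z^k_j\|^2\le\bigl(1-(\lambda-L\theta^2-C\eps)\tau\bigr)^{2k}\sum_jw_j\E\|\x^0_j-\z^0_j\|^2 .
\end{equation}
In particular, given $\delta\in(0,1)$, choose $\tau_0=\tau_0(\delta,q,\lambda,L,\omega)>0$ so that $C\eps\le\min\{1,\delta\lambda\}$ for $\tau\le\tau_0$. For these step sizes and every $\mu$ with finite second moment,
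\begin{equation}\label{eq:W2}
W_2(\mu P^k,\pi)\le\bigl(1-(1-\delta)\lambda\tau\bigr)^kW_2(\mu,\pi).
\end{equation}
\end{thm}

The vectors $\z^k$ are a tool of the proof. Each has law $\pi$, but they do not form a MALA-within-Gibbs chain.

Every target that satisfies (T1), (T2) and (T4) satisfies our assumptions with $\lambda\ge\lambda_H$. For unit weights, the left side of \eqref{eq:main} dominates the left side of \eqref{eq:TMM}. If $\x^0$ is deterministic, the sums on the two right sides agree up to a universal factor, because the first two moments of the norm of a log-concave vector are comparable \cite{Borell}.

The factor in \eqref{eq:W2} cannot be replaced by anything below $1-\lambda\tau$. To see this, take $\pi=\mathcal N(0,\lambda^{-1}\I)$ and a deterministic $\x^0$. After one sweep, block $j$ equals $\x^0_j$ or $(1-\lambda\tau)\x^0_j+\sqrt{2\tau}\xi_j$. Hence the ratio of the distances to $\pi$ after and before the sweep has lower limit at least $1-\lambda\tau$ as $\|\x^0\|\to\infty$.

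The proof has to overcome two obstacles. The first comes from rejections. In the coupling of \cite{TMM}, two chains at a small distance $r$ can make different accept/reject decisions with probability proportional to $r$, and they then separate by about $\sqrt\tau$. This contributes a term linear in $r$ to the mean square distance. First moments of block norms tolerate such jumps, but taking block norms discards the signs in the Hessian and leads to (T4). We instead make $\z$ copy the decisions of $\x$, so that no such jump occurs. This perturbs the law of $\z$. We show that the perturbation is small in a negative Sobolev norm, and remove it by a transport step of mean square size $O(\tau^2\eps^2r^2)$.

The second obstacle is that a sweep evaluates different rows of the Hessian at different points. Where the gradient is large these points are far apart, and the matrix assembled from the rows need not be positive definite. In the same regions, however, $\z$ typically moves to a point where $\pi$ is much larger. We can then push $\z$ towards $\x$ while hardly changing its law, and the pushes make up for the loss of convexity.

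\subsection{Contraction between two arbitrary chains}
The second obstacle is real when neither chain is stationary.

\begin{prop}\label{prop:pairs}
\begin{enumerate}[(a)]
\item Suppose that Assumption~\ref{as:sum} holds and that {\rm(T4)} holds with a constant matrix $\B$. Then any two chains with integrable initial difference can be coupled so that \eqref{eq:TMM} holds, provided that $\tau\le\tau_0(\delta,q,\lambda_H,L,\omega)$.
\item Let $n=m=2$ and, up to an additive constant,
\[
U(\x)=\tfrac12\|\x\|^2+\tfrac12(x_1+2x_2)^2+\cos(x_1+2x_2).
\]
Then {\rm(T1)}, {\rm(T2)} and {\rm(T4)} hold. For every sufficiently small $\tau$ there are deterministic $\x^0,\z^0$ such that every coupling of the two chains has $\sum_j(\E|x^1_j-z^1_j|)^2>\|\x^0-\z^0\|^2$.
\end{enumerate}
\end{prop}
Thus (T3) cannot simply be deleted from the theorem of \cite{TMM}, and $\pi$ in \eqref{eq:W2} cannot be replaced by the law of an arbitrary second chain.

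\section{Discussion of related convergence results}\label{sec:lit}
The closest work is \cite{TMM}, which builds on a dimension independent rate for Gibbs sampling of Gaussians \cite{MTM} and has been applied to image deblurring \cite{FLDT}. We take from \cite{TMM} the use of shared proposal noise, the estimate of the derivative of the acceptance ratio, and the coupling used for Proposition~\ref{prop:pairs}(a).

Much is known for strongly log-concave targets when the block is chosen at random. Ascolani, Lavenant and Zanella \cite{ALZ} prove sharp entropy contraction for the random-scan Gibbs sampler and deduce bounds for Metropolis-within-Gibbs. Secchi and Zanella \cite{SZ} sharpen the spectral gap bound for random walk updates. Kwon, Jones and Qin \cite{KJQ} and Kwon \cite{Kwon} transfer spectral gaps from random to deterministic scans, and \cite{KJQ} treats MALA updates of Gaussian targets. The transfer loses a factor of order $m$, so that a random-scan gap of order $1/m$ yields a bound of order $1/m^2$ per sweep. Gao, Roberts and Wang \cite{GRW} analyze deterministic scans with two blocks. Blanca and Rafid \cite{BR} obtain dimension independent contraction per sweep from approximate tensorization, for exact Gibbs updates on finite spaces with bounded degree. These results concern entropy or $L^2(\pi)$. Theorem~\ref{thm:main} is a transport estimate, and it applies directly to singular laws. This is useful here because a chain started from a point can retain a singular component after any number of sweeps.

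The unadjusted Langevin algorithm contracts in $W_2$, but towards a biased limit \cite{DM}. The bias of its marginals for sparse targets is studied in \cite{CCNW}. For Metropolis adjusted chains, Eberle \cite{Eberle} and Eberle and Majka \cite{EM} prove contraction in distances of $W_1$ type, using bounds on how the rejection probability varies with the state. We are not aware of an earlier global $W_2$ contraction towards the target under strong log-concavity, even for MALA itself, which is the case $m=1$. Our transport step is a block-wise version of Peyre's comparison between $W_2$ and the $\dot H^{-1}$ norm \cite{Peyre}.

\section{Practical considerations}\label{sec:practice}
\subsection{Posterior distributions with summable interactions}
Consider scalar blocks and a posterior with
\[
U(\x)=\tfrac12\x^T\mathbf Q\x+\sum_k\Phi_k\bigl((\mathbf F\x)_k\bigr)+\text{const}.
\]
Here $\mathbf Q\succeq\lambda\I$ is a prior precision, $\mathbf F$ is a linear forward map, and the $\Phi_k$ are convex and $C^3$, with uniformly bounded second and third derivatives. Gaussian and logistic likelihoods are examples. If the absolute row and column sums of $\mathbf Q$ and $\mathbf F$ are bounded, Lemma~\ref{lem:examples}(b) applies with constants independent of $n$. For instance, $\mathbf F$ may be convolution with any summable kernel.

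Block-wise log-concavity can fail already for the prior. Let $\mathbf Q=\lambda\I+\mathbf D^2$, where $\mathbf D$ is the second difference matrix on a cycle of length at least five. The rows of $\mathbf Q$ have nonzero entries $1,-4,6+\lambda,-4,1$. With scalar blocks, any matrix $\B$ in (T4) has row sums at most $\lambda-4$. So (T4) fails for $\lambda\le4$, whereas Theorem~\ref{thm:main} applies for every $\lambda>0$.

\subsection{Marginals and autocorrelation times}
From a deterministic start, $W_2(\mu,\pi)$ is at least of order $\sqrt n$. The bound \eqref{eq:W2} therefore calls for order $\log n$ sweeps to make the joint law accurate. For a single block, the weights remove this logarithm. Let $\operatorname{dist}(i,j)$ be the distance in the graph whose edges are the pairs with $a_{ij}>0$.

\begin{cor}\label{cor}
In Theorem~\ref{thm:main}, let $\delta=\frac14$ and $\tau\le\tau_0$.
\begin{enumerate}[(a)]
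\item Let $\x^0$ be deterministic, let $\bar\x$ be the mean of $\pi$, and let $\theta=\frac12\sqrt{\lambda/L}$. The law $\mu^k_i$ of $\x^k_i$ and the corresponding marginal $\pi_i$ of $\pi$ satisfy
\[
W_2(\mu_i^k,\pi_i)^2\le\Bigl(1-\frac{\lambda\tau}2\Bigr)^{2k}\sum_je^{-\theta\operatorname{dist}(i,j)}\Bigl(\|\x^0_j-\bar\x_j\|^2+\frac q\lambda\Bigr).
\]
\item For the stationary chain, the integrated autocorrelation time of every nonzero linear function of $\x$ is at most $1+4\sqrt{L/\lambda}/(\lambda\tau)$.
\end{enumerate}
\end{cor}
For finite range interactions on a lattice and bounded initial errors, the sum in (a) is bounded independently of the size of the domain. Part (b) is in line with the experiments of \cite{TMM}, where autocorrelation times changed little with the dimension although block-wise log-concavity could not be verified. The two test problems used there are not covered by our theorem: the Poisson likelihood has an unbounded Hessian, and the elliptic inverse problem is not known to be log-concave.

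\section{Conclusion}
For strongly log-concave targets with summable interactions, each sweep of MALA-within-Gibbs contracts the $W_2$ distance to the target. To first order in the step size, the rate is the one that strong convexity gives for the Langevin diffusion. The admissible step size does not depend on the number of blocks. We have not optimized the constants, so the threshold $\tau_0$ should not be used as a tuning rule. Unbounded Hessians, and targets that satisfy only a functional inequality, are not treated here.

\appendix
\section{Proofs}
The proof of Theorem~\ref{thm:main} has five parts.
\begin{enumerate}[i)]
\item Section~\ref{ap:accept} estimates the acceptance probabilities.
\item Section~\ref{ap:coupling} defines the coupling for one sweep.
\item Section~\ref{ap:cost} bounds the cost of keeping the second vector stationary.
\item Section~\ref{ap:dist} follows the block distances through the sweep.
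\item Section~\ref{ap:contract} combines these estimates with convexity.
\end{enumerate}
The remaining statements are proved in Section~\ref{ap:rest}.

In Sections~\ref{ap:accept}--\ref{ap:contract}, Assumptions~\ref{as:sum} and~\ref{as:convex} are in force. The letter $C$ denotes constants that are bounded by universal polynomials in $q,L,1/\lambda$ and may change between occurrences. We impose finitely many smallness conditions of the form $C\eps\le1$. Since $\sqrt\tau\le\eps$, these may include $\eps\le1$ and $\tau Lq\le\frac12$. The matrix $\A$ is symmetric and stochastic and $\omega$ is concave, so
\begin{equation}\label{eq:basic}
\|\nabla^2U\|\le L,\qquad\|\g_j(\x)-\g_j(\z)\|\le L(\A|\x-\z|)_j,\qquad\omega(r)\le\eps\,(1+r/\sqrt\tau).
\end{equation}

\subsection{Block-acceptance probabilities (proof of Proposition~\ref{prop:accept})}\label{ap:accept}
\begin{lem}\label{lem:acc}
For all $j$, $\x$, $\z$ and $\xi$:
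\begin{enumerate}[(1)]
\item $1-\alpha_j(\x,\xi)\le\frac12L\tau\|\xi\|^2$.
\item If $\alpha_j(\x,\xi)<1$, then $\|\h_j(\x,\xi)\|\le C\sqrt\tau\|\xi\|$ and $\sqrt\tau\|\g_j(\x)\|\le C\|\xi\|$.
\item $|\alpha_j(\x,\xi)-\alpha_j(\z,\xi)|\,\bigl(\|\h_j(\x,\xi)\|+\|\h_j(\z,\xi)\|\bigr)\le C\tau\eps(1+\|\xi\|)^3(\A|\x-\z|)_j$.
\end{enumerate}
\end{lem}
Claim (1) needs only $\tau L\le1$. Averaging it over $\xi$ gives Proposition~\ref{prop:accept}.

\begin{proof}
Put $\h=\h_j(\x,\xi)$, $\y=\x+\h$ and $\gamma=\g_j(\y)-\g_j(\x)$. We have $\h+\tau\g_j(\x)=\sqrt{2\tau}\xi$ and $\tau\g_j(\y)-\h=\sqrt{2\tau}\xi-2\h+\tau\gamma$. Expanding the squares gives $\alpha_j=\min\{1,e^\Lambda\}$, where
\begin{equation}\label{eq:Lambda}
\Lambda=\bigl[U(\x)-U(\y)+\langle\g_j(\y),\h\rangle\bigr]-\sqrt{\tau/2}\,\langle\xi,\gamma\rangle-\tfrac\tau4\|\gamma\|^2 .
\end{equation}
The bracket is a Bregman divergence of the restriction of $U$ to block $j$. That function is convex with $L$-Lipschitz gradient, so the bracket is at least $\|\gamma\|^2/(2L)$. Hence
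\[
\Lambda\ge\frac{\|\gamma\|^2}{4L}-\sqrt{\tau/2}\,\|\xi\|\|\gamma\|\ge-\tfrac12L\tau\|\xi\|^2,
\]
which proves (1). If $\Lambda<0$, the first inequality gives $\lambda\|\h\|\le\|\gamma\|\le2L\sqrt{2\tau}\|\xi\|$. Together with $\tau\g_j(\x)=\sqrt{2\tau}\xi-\h$, this proves (2).

For (3), fix $\xi$ and let a dot denote the derivative in $\x$ in a direction $\bu$. Put $\bb_s=\sum_i\bH_{ji}(\x+s\h)\bu_i$. Then $\dot\h=-\tau\bb_0$ and $\dot\gamma=\bb_1-\bb_0-\tau\bH_{jj}(\y)\bb_0$. Differentiating \eqref{eq:Lambda} gives
\[
\dot\Lambda=\Bigl\langle\h,\int_0^1(\bb_1-\bb_s)\,ds-\tau\bH_{jj}(\y)\bb_0\Bigr\rangle-\bigl\langle\sqrt{\tau/2}\,\xi+\tfrac\tau2\gamma,\dot\gamma\bigr\rangle .
\]
Since $t_{jij}\le a_{ji}$, we have $\|\bb_1-\bb_s\|\le\omega(\|\h\|)(\A|\bu|)_j$. Also $\|\bb_0\|\le L(\A|\bu|)_j$ and $\|\gamma\|\le L\|\h\|$. By (2) and \eqref{eq:basic}, wherever $\Lambda<0$,
\[
|\dot\Lambda|\le C\sqrt\tau\,\eps(1+\|\xi\|)^2(\A|\bu|)_j .
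\]
Along the segment from $\z$ to $\x$, the function $\min\{1,e^\Lambda\}$ is Lipschitz, and its derivative vanishes almost everywhere on $\{\Lambda\ge0\}$. Therefore
\begin{equation}\label{eq:alphaLip}
|\alpha_j(\x,\xi)-\alpha_j(\z,\xi)|\le C\sqrt\tau\,\eps(1+\|\xi\|)^2(\A|\x-\z|)_j .
\end{equation}
If the two probabilities differ, one of them is below one. Then (2) and \eqref{eq:basic} give
\[
\|\h_j(\x,\xi)\|+\|\h_j(\z,\xi)\|\le C\sqrt\tau\|\xi\|+\tau L(\A|\x-\z|)_j .
\]
Multiply the first term by the bound \eqref{eq:alphaLip}, and the second by the bound $\frac12L\tau\|\xi\|^2$ that follows from (1). This gives (3).
\end{proof}

\subsection{Coupling block movements}\label{ap:coupling}
We need a version of Peyre's inequality \cite{Peyre} in which one coupling controls each block separately.

\begin{lem}\label{lem:transport}
Let $\nu$ be a probability measure on $\R^n$, and let $c_1,\dots,c_m\ge0$ satisfy
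\begin{equation}\label{eq:Hminus}
\Bigl|\int f\,d\nu-\int f\,d\pi\Bigr|\le\sum_jc_j\|\nabla_{\x_j}f\|_{L^2(\pi)}\qquad\text{for all }f\in C_c^\infty(\R^n).
\end{equation}
Then there is a pair $\y\sim\nu$, $\z\sim\pi$ with $\|\y_j-\z_j\|_{L^2}\le2c_j$ for every $j$.
\end{lem}
\begin{proof}
By the Hahn--Banach and Riesz theorems, there is a vector field $\bv$ with $\|\bv_j\|_{L^2(\pi)}\le c_j$ and $\int f\,d(\nu-\pi)=\int\langle\bv,\nabla f\rangle\,d\pi$. Put $\nu_s=(1-s)^2\pi+(1-(1-s)^2)\nu$ for $s\in[0,1]$, and $\bv^s=2(1-s)\frac{d\pi}{d\nu_s}\bv$ for $s<1$. Then $\partial_s\nu_s+\nabla\cdot(\bv^s\nu_s)=0$ in distributions. Since $d\pi/d\nu_s\le(1-s)^{-2}$, we have $\|\bv^s_j\|_{L^2(\nu_s)}\le2c_j$.

We now use the superposition principle \cite[Theorem 8.2.1]{AGS}. It states that a narrowly continuous solution of the continuity equation with $\int_0^1\!\int\|\bv^s\|^2d\nu_s\,ds<\infty$ is the family of marginals of a random absolutely continuous curve $X(s)$ satisfying $X'(s)=\bv^s(X(s))$ for almost every $s$. Take $\z=X(0)$ and $\y=X(1)$, and apply Minkowski's inequality in each block.
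\end{proof}

Fix a pair $(\x,\z)$ with $\z\sim\pi$ and $\E\|\x\|^2<\infty$, and put $\Delta=\x-\z$. Throughout the sweep, $\Delta$ denotes this initial difference. Define
\[
\psi(r)=\min\{\sqrt\tau,\eps r\},\qquad K=28(2L+1),\qquad\sigma_j=K\tau\,\psi(\|\Delta_j\|).
\]
During the sweep the second vector receives small pushes, which we call \emph{kicks}. Block $j$ is \emph{saturated} once $\sigma_j$ times the number of kicks it has received in this sweep is at least $\sqrt\tau\|\Delta_j\|$. A block with $\Delta_j=0$ is saturated from the start.

Set $(\x^{(0)},\z^{(0)})=(\x,\z)$. For $l=1,\dots,m$, carry out the following steps, using fresh randomness for every draw.
\begin{enumerate}
\item \emph{Common move.} Draw a standard Gaussian $\xi_l$ and a uniform $\beta_l\in[0,1]$. Let $\chi_l$ be the indicator of $\beta_l\le\alpha_l(\x^{(l-1)},\xi_l)$, and set
\[
\x^{(l)}=\x^{(l-1)}+\chi_l\h_l(\x^{(l-1)},\xi_l),\qquad\y^0=\z^{(l-1)}+\chi_l\h_l(\z^{(l-1)},\xi_l).
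\]
\item \emph{Kicks.} Let $p_l=\sqrt\tau\|\g_l(\z^{(l-1)})\|$ and $N_l=\chi_l\lceil p_l\rceil$. For $r=1,\dots,N_l$, draw an index $j$ with probabilities $a_{lj}$. Suppose that block $j$ is not yet saturated and that
\begin{equation}\label{eq:allowed}
\|\g_j(\z^{(l-1)})\|\le6\|\g_l(\z^{(l-1)})\| .
\end{equation}
Then block $j$ receives a kick: draw $\zeta$ uniformly from the unit ball of that block and set
\[
\y^r=\y^{r-1}+\sigma_j\Bigl(\frac{\Delta_j}{\|\Delta_j\|}+q\zeta\Bigr).
\]
Otherwise set $\y^r=\y^{r-1}$.
\item \emph{Correction.} Apply Lemma~\ref{lem:transport} to the unconditional law of $\y^{N_l}$, with the constants of Proposition~\ref{prop:cost} below. Draw $\z^{(l)}$ from the resulting coupling, conditionally on $\y^{N_l}$. Then $\z^{(l)}\sim\pi$.
\end{enumerate}
The first vector performs exactly one MALA-within-Gibbs sweep. By induction on $l$, Proposition~\ref{prop:cost} shows that the construction is well defined and that all states have finite second moments.

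\subsection{The cost of restoring stationarity}\label{ap:cost}
Fix $l$. For $\z\in\R^n$, and for $\p,\xi$ in block $l$, put
\[
\p(\z)=\sqrt\tau\,\g_l(\z),\qquad\Psi(\p,\xi)=-\tfrac38\|\p\|^2+\tfrac1{\sqrt2}\langle\p,\xi\rangle,
\]
\[
\Xi_s(\z,\xi)=\pi(\z)^{-1/2}\exp\Bigl(s\Psi(\p(\z),\xi)+\frac{\|\xi\|^2}{16q}\Bigr).
\]

\begin{lem}\label{lem:change}
Let $\z\sim\pi$, let $Y\ge0$ be a random variable, and let $\xi$ be a standard Gaussian in block $l$, independent of $(Y,\z)$. For $s\in[0,1]$ and Borel $F\ge0$,
\[
\E\bigl[Y\,\Xi_s(\z,\xi)\,F(\z+s\h_l(\z,\xi))\bigr]\le3\|Y\|_{L^2}\|F\|_{L^2(d\x)} .
\]
\end{lem}
\begin{proof}
Let $\y=\z+s\h_l(\z,\xi)$ and
\[
W(\p,\xi)=\exp\Bigl(-\frac s3\|\p\|^2+\frac s{\sqrt2}\langle\p,\xi\rangle+\frac{\|\xi\|^2}{8q}\Bigr).
\]
For fixed $\p$, Gaussian integration gives
\[
\E_\xi W(\p,\xi)\le\bigl(1-\tfrac1{4q}\bigr)^{-q/2}e^{(s^2-s)\|\p\|^2/3}\le2 .
\]
We have $\|\p(\y)-\p(\z)\|\le\tau L(\|\p(\z)\|+\sqrt2\|\xi\|)$, and so $\Psi(\p(\z),\xi)\le\Psi(\p(\y),\xi)+C\tau(\|\p(\y)\|^2+\|\xi\|^2)$. For small $\tau$, the exponential in $\Xi_s$ is thus bounded both by $W(\p(\z),\xi)$ and by $W(\p(\y),\xi)$. By the Cauchy--Schwarz inequality, the expectation in the lemma is at most
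\[
\bigl(\E\,Y^2W(\p(\z),\xi)\bigr)^{1/2}\Bigl(\E_\xi\int F(\y)^2W(\p(\y),\xi)\,d\z\Bigr)^{1/2}.
\]
For fixed $\xi$, the map $\z\mapsto\y$ differs from the identity by a $\tau L$-Lipschitz map. It is a diffeomorphism with Jacobian determinant $\det(\I-s\tau\bH_{ll})\ge(1-\tau L)^q\ge\frac12$. Change variables and then integrate in $\xi$. The two factors are at most $\sqrt2\|Y\|_{L^2}$ and $2\|F\|_{L^2(d\x)}$.
\end{proof}

\begin{prop}\label{prop:cost}
Suppose that $\z^{(l-1)}\sim\pi$, and let $Y=(\A|\x^{(l-1)}-\z^{(l-1)}|)_l$. Then the law of $\y^{N_l}$ satisfies \eqref{eq:Hminus} with
\[
c_j=C\tau\eps\bigl(a_{lj}\|\Delta_j\|_{L^2}+\one_{j=l}\|Y\|_{L^2}\bigr).
\]
\end{prop}
\begin{proof}
In this proof, write $\x,\z,\xi$ for $\x^{(l-1)},\z^{(l-1)},\xi_l$, and put $\h=\h_l(\z,\xi)$ and $\p=\p(\z)$. Note that
\begin{equation}\label{eq:gh}
\langle\g_l(\z),\h\rangle=-\|\p\|^2+\sqrt2\langle\p,\xi\rangle,\qquad\|\h\|^2\le2\tau(\|\p\|^2+2\|\xi\|^2).
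\end{equation}
Fix $f\in C_c^\infty$ and let $F_j=\pi^{1/2}\|\nabla_{\x_j}f\|$, so that $\|F_j\|_{L^2(d\x)}=\|\nabla_{\x_j}f\|_{L^2(\pi)}$.

\medskip\noindent\textbf{First step: the common move.}
If $\z$ used its own acceptance probability, its law would remain $\pi$. Hence
\[
\E f(\y^0)-\int f\,d\pi=\E\bigl[(\alpha_l(\x,\xi)-\alpha_l(\z,\xi))(f(\z+\h)-f(\z))\bigr].
\]
By Lemma~\ref{lem:acc}(3), the absolute value of this is at most
\[
C\tau\eps\int_0^1\E\bigl[Y(1+\|\xi\|)^3\,\pi(\z+s\h)^{-1/2}F_l(\z+s\h)\bigr]\,ds .
\]
Taylor's formula and \eqref{eq:gh} give, for small $\tau$,
\[
\tfrac12\bigl(U(\z+s\h)-U(\z)\bigr)\le\tfrac s2\langle\g_l(\z),\h\rangle+\tfrac{sL}4\|\h\|^2\le s\Psi(\p,\xi)+\frac{\|\xi\|^2}{32q}.
\]
Thus $(1+\|\xi\|)^3\pi(\z+s\h)^{-1/2}\le C\,\Xi_s(\z,\xi)$, and Lemma~\ref{lem:change} yields
\begin{equation}\label{eq:cost1}
\Bigl|\E f(\y^0)-\int f\,d\pi\Bigr|\le C\tau\eps\|Y\|_{L^2}\|F_l\|_{L^2(d\x)} .
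\end{equation}

\medskip\noindent\textbf{Second step: the density along the kicks.}
Suppose that $1\le r\le N_l$. Then $\y^0=\z+\h$ and $\|\p\|>r-1$. Any point $\y$ on the segment from $\y^{r-1}$ to $\y^r$ has the form $\z+\h+\eta$. The vector $\eta$ is supported on blocks that satisfy \eqref{eq:allowed}, and $\sum_j\|\eta_j\|\le2qK\tau^{3/2}(1+\|\p\|)$. In particular, $\langle\nabla U(\z),\eta\rangle\le C\tau\|\p\|(1+\|\p\|)$. Taylor's formula at $\z$ gives
\begin{align*}
\tfrac12\bigl(U(\y)-U(\z)\bigr)&\le-\tfrac12\|\p\|^2+\tfrac1{\sqrt2}\langle\p,\xi\rangle+C\tau(1+\|\p\|^2+\|\xi\|^2)\\
&\le1-\frac{\|\p\|^2}{16}+\Psi(\p,\xi)+\frac{\|\xi\|^2}{16q}.
\end{align*}
Consequently, on this segment,
\begin{equation}\label{eq:dilute}
\|\nabla_{\x_j}f(\y)\|\le e^{1-(r-1)^2/16}\,\Xi_1(\z,\xi)\,F_j(\y).
\end{equation}

\medskip\noindent\textbf{Third step: averaging over the kicks.}
For Borel $F\ge0$, define
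\[
\cM_jF(\y)=\max\Bigl\{F(\y),\ e\sup_{\rho>0}\E_\zeta F(\y+\rho\zeta)\Bigr\},\qquad\cM F=\sum_ja_{lj}\cM_jF,
\]
where $\zeta$ is uniform on the unit ball of block $j$. By Stein's theorem \cite{SS}, the centered maximal operator over Euclidean balls is bounded on $L^2(\R^d)$ by a constant independent of $d$. With Fubini's theorem, this gives a universal $C_*$ such that $\cM_j$ and $\cM$ increase the $L^2(d\x)$ norm by at most the factor $C_*$.

For $s\in(0,1]$, $s$ times a kick in block $j$ is uniform on a ball of radius $sq\sigma_j$. This ball lies inside the ball of radius $s(q+1)\sigma_j$ about the origin, whose volume is larger by at most $(1+1/q)^q\le e$. So, given the past and the index $j$ drawn in round $r$, the mean of $F(\y^{r-1}+s(\y^r-\y^{r-1}))$ is at most $\cM_jF(\y^{r-1})$. This also holds if no kick is made. In particular, given the past before round $r$, the mean of $F(\y^r)$ is at most $\cM F(\y^{r-1})$.

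Let $\mathcal F$ be the information available just after the common move. A kick in block $j$ has length at most $2q\sigma_j$. Use \eqref{eq:dilute}, and average over rounds $r,r-1,\dots,1$ in this order. On the event $\{r\le N_l\}\in\mathcal F$, we obtain
\[
\E\bigl[|f(\y^r)-f(\y^{r-1})|\,\big|\,\mathcal F\bigr]\le2q\,e^{1-(r-1)^2/16}\,\Xi_1(\z,\xi)\sum_ja_{lj}\,\sigma_j\,(\cM^{r-1}\cM_jF_j)(\z+\h).
\]
Apply Lemma~\ref{lem:change} with $s=1$ and with $\sigma_j$ in place of $Y$. The series $\sum_rC_*^re^{-(r-1)^2/16}$ converges to a universal constant, and $\sigma_j\le K\tau\eps\|\Delta_j\|$. Hence
\[
\E|f(\y^{N_l})-f(\y^0)|\le C\tau\eps\sum_ja_{lj}\|\Delta_j\|_{L^2}\|F_j\|_{L^2(d\x)} .
\]
Adding \eqref{eq:cost1} completes the proof.
\end{proof}

\subsection{Block-distance updates}\label{ap:dist}
Fix $\theta$-regular weights. For a random vector $u\in\R^m$, let $\wn{u}^2=\sum_jw_j\E u_j^2$. For a random vector $\bu\in\R^n$, let $\wn{\bu}=\wn{\,|\bu|\,}$. Since $w_j\le3w_i$ when $a_{ij}>0$, Jensen's inequality gives
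\begin{equation}\label{eq:schur}
\wn{\A u}\le2\wn{u}.
\end{equation}

We record the three ways in which block $j$ of the difference changes during the sweep.
\begin{itemize}
\item The common move subtracts $\bd_j=\tau\chi_j\bb_j$, where now $\bb_j=\g_j(\x^{(j-1)})-\g_j(\z^{(j-1)})$.
\item The kicks in block $j$ have sum $\kappa_j$. Let $T_j$ be $\sigma_j$ times their number. Their lengths add up to at most $2qT_j$.
\item The $j$th blocks of the $m$ corrections $\z^{(l)}-\y^{N_l}$ have sum $\varrho_j$. Let $R_j$ be the sum of their lengths.
\end{itemize}
Thus
\begin{equation}\label{eq:update}
\Delta^+:=\x^{(m)}-\z^{(m)}=\Delta-\bd-\kappa-\varrho .
\end{equation}
Define also
\[
V_j=\|\bd_j\|+2qT_j+R_j,\qquad D_j=\max_{0\le l\le m}\|\x^{(l)}_j-\z^{(l)}_j\|,\qquad\cG=\sum_jw_j\E\bigl[\|\Delta_j\|T_j\bigr].
\]
The quantity $\cG$ measures the gain from the kicks. Indeed, each $\zeta$ is centered and is drawn after the decision to kick, so
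\begin{equation}\label{eq:gain}
\sum_jw_j\E\langle\Delta_j,\kappa_j\rangle=\cG .
\end{equation}
These expectations are finite because the saturation rule gives
\begin{equation}\label{eq:cap}
T_j\le\sqrt\tau\|\Delta_j\|+\sigma_j\le2\sqrt\tau\|\Delta_j\| .
\end{equation}

\begin{lem}\label{lem:apriori}
We have $\wn{D}\le2\wn{\Delta}$, $\wn{V}\le\wn{\Delta}$, $\wn{R}\le C\tau\eps\wn{\Delta}$ and
\[
\wn{V}^2\le C\tau^2\wn{\Delta}^2+C\sqrt\tau\,\cG .
\]
\end{lem}
\begin{proof}
Proposition~\ref{prop:cost} and Lemma~\ref{lem:transport}, summed over $l$, give
\[
\|R_j\|_{L^2}\le C\tau\eps\bigl(\|\Delta_j\|_{L^2}+\|(\A D)_j\|_{L^2}\bigr).
\]
Also $\|\bb_j\|\le L(\A D)_j$. By \eqref{eq:schur} and $|\Delta|\le D$, we get $\wn{R}\le C\tau\eps\wn{D}$ and $\wn{\bd}\le C\tau\wn{D}$. With \eqref{eq:cap}, this gives $\wn{V}\le C\sqrt\tau\wn{D}\le\frac12\wn{D}$. Since $D\le|\Delta|+V$ and $\wn{D}<\infty$, the first three claims follow. The last one follows because \eqref{eq:cap} also gives $\wn{T}^2\le2\sqrt\tau\,\cG$.
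\end{proof}

The next lemma shows that, on average, a block receives many kicks when the gradients near it are large, unless it saturates. Let $\mathcal U$ be the set of blocks that are still unsaturated at the end of the sweep. Put $\bar p_j=\sum_la_{jl}\chi_lp_l$, and let $\xi=(\xi_1,\dots,\xi_m)$.

\begin{lem}\label{lem:kicks}
$\displaystyle\sum_jw_j\E\bigl[\one_{j\in\mathcal U}\|\Delta_j\|\sigma_j\bar p_j\bigr]\le2\cG+C\tau\eps\wn{\Delta}^2 .$
\end{lem}
\begin{proof}
Let $I_{jl}$ be the indicator of \eqref{eq:allowed}, and let $Q_j=\sum_la_{jl}N_lI_{jl}$. Consider any of the $N_l$ rounds of update $l$. Given the past, block $j$ receives a kick with probability $a_{jl}I_{jl}$ if it is unsaturated at that time. A block in $\mathcal U$ is unsaturated at all times. Summing over all rounds gives
\begin{equation}\label{eq:comp}
\E\bigl[\|\Delta_j\|T_j\bigr]\ge\E\bigl[\one_{j\in\mathcal U}\|\Delta_j\|\sigma_jQ_j\bigr].
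\end{equation}
Let $\Gamma_j=\sqrt\tau\max_l\|\g_j(\z^{(l-1)})\|$. If $I_{jl}=0$, then $p_l<\Gamma_j/6$. In all cases, therefore, $N_lI_{jl}\ge\chi_lp_l-\Gamma_j/6$, and so
\begin{equation}\label{eq:Q}
Q_j\ge\bar p_j-\Gamma_j/6 .
\end{equation}
Any two of $\z^{(0)},\dots,\z^{(m)}$ differ in block $i$ by at most $\sqrt\tau(\chi_ip_i+\sqrt2\|\xi_i\|)+V_i$. Comparing with $\z^{(j-1)}$ and using \eqref{eq:basic}, we find
\[
\Gamma_j\le p_j+\tau L\bar p_j+\sqrt2\,\tau L(\A|\xi|)_j+\sqrt\tau L(\A V)_j .
\]
If $\chi_j=1$, then $p_j\le2\bar p_j$ because $a_{jj}\ge\frac12$. If $\chi_j=0$, then Lemma~\ref{lem:acc}(2) applies at $\x^{(j-1)}$, and $p_j\le C\|\xi_j\|+\sqrt\tau L(\A D)_j$. In both cases,
\[
\Gamma_j\le3\bar p_j+C(\A|\xi|)_j+C\sqrt\tau\,(\A(V+D))_j .
\]
Inserting this into \eqref{eq:Q} gives
\[
\bar p_j\le2Q_j+C(\A|\xi|)_j+C\sqrt\tau\,(\A(V+D))_j .
\]
Multiply by $w_j\one_{j\in\mathcal U}\|\Delta_j\|\sigma_j$, sum over $j$, and take expectations. The first term contributes at most $2\cG$, by \eqref{eq:comp}. The second contributes at most $C\tau\eps\wn{\Delta}^2$, because $\sigma_j\le K\tau\eps\|\Delta_j\|$ and $\xi$ is independent of $\Delta$. The third contributes at most $C\tau^2\wn{\Delta}^2$, by $\sigma_j\le K\tau^{3/2}$, \eqref{eq:schur} and Lemma~\ref{lem:apriori}.
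\end{proof}

\subsection{Contraction with strong log-concavity (proof of Theorem~\ref{thm:main})}\label{ap:contract}
Write $G_j(\z,\bu)=\g_j(\z+\bu)-\g_j(\z)$. The following deterministic lemma bounds the error caused by evaluating the $G_j$ at different base points.

\begin{lem}\label{lem:scan}
For $\z,\bar\h,\bu\in\R^n$, let $\bar\z^j=\z+\sum_{l<j}\bar\h_l$ and $E_j(\bu)=\|G_j(\bar\z^j,\bu)-G_j(\z,\bu)\|$. Then
\[
\sum_jw_j\|\bu_j\|E_j(\bu)\le\frac K4\sum_jw_j\|\bu_j\|\,\psi(\|\bu_j\|)\Bigl(1+\frac{(\A|\bar\h|)_j}{\sqrt\tau}\Bigr).
\]
\end{lem}
\begin{proof}
Put $\vartheta_l=1+\|\bar\h_l\|/\sqrt\tau$. Let $d_{jl}=a_{jl}^{-1}\sum_it_{jil}\|\bu_i\|$, which is an average of the $\|\bu_i\|$, and set $d_{jl}=0$ if $a_{jl}=0$. When $\bar\h_l$ is added to the base point, $G_j(\cdot,\bu)$ changes by at most $2La_{jl}\|\bar\h_l\|$. Writing $G_j(\z,\bu)=\sum_i\int_0^1\bH_{ji}(\z+s\bu)\bu_i\,ds$ shows that the change is also at most $\omega(\|\bar\h_l\|)a_{jl}d_{jl}$. Take the smaller bound and sum over $l$. By \eqref{eq:basic},
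\[
E_j(\bu)\le(2L+1)\sum_la_{jl}\vartheta_l\,\psi(d_{jl}).
\]
Let $\varphi(r)=r\psi(r)$. Since $\psi$ is nondecreasing, $\|\bu_j\|\psi(d_{jl})\le\varphi(\|\bu_j\|)+\varphi(d_{jl})$. The convex function $\int_0^r\psi$ lies between $\varphi(r)/2$ and $\varphi(r)$. So Jensen's inequality gives $a_{jl}\varphi(d_{jl})\le2\sum_it_{jil}\varphi(\|\bu_i\|)$. Finally, $w_j\le3w_i$ when $t_{jil}>0$, and $\sum_jt_{jil}=a_{il}$. Altogether,
\[
\sum_jw_j\|\bu_j\|E_j(\bu)\le(2L+1)(1+6)\sum_jw_j\varphi(\|\bu_j\|)(\A\vartheta)_j ,
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We estimate one sweep, with $\bar\h_l=\chi_l\h_l(\z^{(l-1)},\xi_l)$ in Lemma~\ref{lem:scan}.

\medskip\noindent\textbf{First step: expanding the square.}
By \eqref{eq:update} and \eqref{eq:gain},
\[
\wn{\Delta^+}^2\le\wn{\Delta}^2-2\tau\sum_jw_j\E\bigl[\chi_j\langle\Delta_j,\bb_j\rangle\bigr]-2\cG+2\wn{\Delta}\wn{R}+\wn{V}^2 .
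\]
The vectors $\Delta_j$ and $\bb_j$ are known before update $j$. By Proposition~\ref{prop:accept} and Lemma~\ref{lem:apriori}, replacing $\chi_j$ by one costs at most $C\tau^2\wn{\Delta}^2$. Next,
\[
|\z^{(j-1)}-\bar\z^j|\le2qT+R,\qquad|\x^{(j-1)}-\bar\z^j-\Delta|\le|\bd| .
\]
Hence $\|\bb_j-G_j(\bar\z^j,\Delta)\|\le L(\A V)_j$. Replacing $\bb_j$ by $G_j(\bar\z^j,\Delta)$ costs at most $4L\tau\wn{\Delta}\wn{V}\le\wn{V}^2+C\tau^2\wn{\Delta}^2$. Using Lemma~\ref{lem:apriori} once more, we arrive at
\begin{equation}\label{eq:expand}
\wn{\Delta^+}^2\le(1+C\tau\eps)\wn{\Delta}^2-(2-C\sqrt\tau)\cG-\mathcal D_1+\mathcal D_2,
\end{equation}
where
\[
\mathcal D_1=2\tau\sum_jw_j\E\langle\Delta_j,G_j(\z,\Delta)\rangle,\qquad\mathcal D_2=2\tau\sum_jw_j\E\bigl[\|\Delta_j\|E_j(\Delta)\bigr].
\]

\medskip\noindent\textbf{Second step: convexity.}
Let $\bar\bH=\int_0^1\nabla^2U(\z+s\Delta)\,ds$ and $\bv_j=\sqrt{w_j}\Delta_j$. Since $\bar\bH$ is symmetric,
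\[
\sum_jw_j\langle\Delta_j,G_j(\z,\Delta)\rangle=\sum_{i,j}\tfrac12\Bigl(\sqrt{w_j/w_i}+\sqrt{w_i/w_j}\Bigr)\langle\bv_j,\bar\bH_{ji}\bv_i\rangle .
\]
When $a_{ij}>0$, the coefficient lies between $1$ and $\cosh(\theta/2)\le1+\theta^2$. The sum is thus at least $\lambda\|\bv\|^2-L\theta^2|\bv|^T\A|\bv|$, and
\begin{equation}\label{eq:D1}
\mathcal D_1\ge2\tau(\lambda-L\theta^2)\wn{\Delta}^2 .
\end{equation}

\medskip\noindent\textbf{Third step: the kicks pay for the scan error.}
Let $\bu_j=\one_{j\in\mathcal U}\Delta_j$. A saturated block has $T_j\ge\sqrt\tau\|\Delta_j\|$, so $\wn{\Delta-\bu}^2\le\cG/\sqrt\tau$. For $j\in\mathcal U$ we use $E_j(\Delta)\le E_j(\bu)+2L(\A|\Delta-\bu|)_j$. For $j\notin\mathcal U$ we use $E_j(\Delta)\le2L(\A|\Delta|)_j$. By \eqref{eq:schur},
\[
\mathcal D_2\le2\tau\sum_jw_j\E\bigl[\|\bu_j\|E_j(\bu)\bigr]+16L\tau\wn{\Delta}\wn{\Delta-\bu}.
\]
The last term is at most $16L\tau^{3/4}\wn{\Delta}\cG^{1/2}\le\frac12\cG+C\tau^{3/2}\wn{\Delta}^2$. To the first term we apply Lemma~\ref{lem:scan}, which holds for every realization. The resulting bound is
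\[
\tfrac12\sum_jw_j\E\Bigl[\one_{j\in\mathcal U}\|\Delta_j\|\sigma_j\bigl(1+\bar p_j+\sqrt2(\A|\xi|)_j\bigr)\Bigr]\le\cG+C\tau\eps\wn{\Delta}^2 .
\]
Here we used Lemma~\ref{lem:kicks}, the bound $\sigma_j\le K\tau\eps\|\Delta_j\|$, and the independence of $\xi$ and $\Delta$. Therefore
\begin{equation}\label{eq:D2}
\mathcal D_2\le\tfrac32\cG+C\tau\eps\wn{\Delta}^2 .
\end{equation}

\medskip\noindent\textbf{Fourth step: iteration.}
Insert \eqref{eq:D1} and \eqref{eq:D2} into \eqref{eq:expand}. The coefficient of $\cG$ is $-\frac12+C\sqrt\tau$, which is negative for small $\tau$. Hence
\[
\wn{\Delta^+}^2\le\bigl(1-2(\lambda-L\theta^2-C\eps)\tau\bigr)\wn{\Delta}^2\le\bigl(1-(\lambda-L\theta^2-C\eps)\tau\bigr)^2\wn{\Delta}^2 .
\]
The coupling does not depend on the weights, and $\z^{(m)}\sim\pi$. We can therefore repeat the construction from $(\x^{(m)},\z^{(m)})$, which proves \eqref{eq:main}. Unit weights and an optimal initial coupling give \eqref{eq:W2}.
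\end{proof}

\subsection{Proofs of the remaining statements}\label{ap:rest}
\begin{proof}[Proof of Lemma~\ref{lem:examples}]
It suffices to find a symmetric array that satisfies part (ii) of Assumption~\ref{as:sum} and has $\sum_{j,l}t_{ijl}\le\frac12$. Increasing the entries $t_{iii}$ then gives part (i).

(a) Write $i\sim j$ if $i\in\mathcal I_j$ and $j\in\mathcal I_i$. The block $\bH_{ij}$ vanishes unless $i\sim j$, and it does not depend on $\x_l$ unless $l\sim i$ and $l\sim j$. Let $t_{ijl}=1/(2S^2)$ if $i,j,l$ are pairwise related, and $t_{ijl}=0$ otherwise. The bound on $\|\bH_{ij}\|$ is immediate. It remains to show that
\[
\|\bH_{ij}(\x+\h)-\bH_{ij}(\x)\|\le3H_v\|\h\|^{1/2}
\]
for $\h\neq0$ in a single block. By mollification we may assume that $U$ is smooth. Take unit vectors $\bu$ in block $i$ and $\bv$ in block $j$, and let $F=\partial_{\bu}U$. By (T2), $|\partial_{\bv}^2F|\le H_v$ and $|F(\cdot+\h)-F|\le H_v\|\h\|$. Replacing $\partial_{\bv}F$ by a difference quotient with increment $s$ causes an error of at most $sH_v/2$. Thus
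\[
|\partial_{\bv}F(\x+\h)-\partial_{\bv}F(\x)|\le2H_v\|\h\|/s+sH_v .
\]
Choose $s=\|\h\|^{1/2}$.

(b) With $n_{ij}=\sup\|\bH_{ij}\|$, take
\[
t_{ijl}=\frac{n_{ij}\one_{j=l}+n_{jl}\one_{l=i}+n_{li}\one_{i=j}}{12L_2}+\frac{\sup\|\nabla^3_{\x_i,\x_j,\x_l}U\|}{4L_3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
(a) Assumption~\ref{as:convex} holds with $\lambda=\lambda_H$. As in \cite{TMM}, run both chains with the same Gaussian and uniform variables. Let $\Delta$ and $\Delta^+$ be their differences before and after a sweep. Put $u_j=\E\|\Delta_j\|$, $u_j^+=\E\|\Delta_j^+\|$ and $v_j=\E\|\Delta_j^+-\Delta_j\|$. At update $j$, let $\chi,\chi'$ be the two acceptance indicators, let $\h,\h'$ be the proposed increments, and let $\bb_j$ be the difference of the gradients. Then
\[
\Delta_j^+=\Delta_j-\tau\bb_j+\bigl[(1-\chi\chi')\tau\bb_j+\chi(1-\chi')\h-\chi'(1-\chi)\h'\bigr].
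\]
By Lemma~\ref{lem:acc}(1) and (3), the expected norm of the bracket is at most $C\tau\eps(\A(u+v))_j$. Also $\E\|\bb_j\|\le L(\A(u+v))_j$. Only the $v_i$ with $i<j$ are needed in these two bounds, so $v$ is finite by induction. It follows that $v\le C\tau\A(u+v)$, and hence $\|v\|\le C\tau\|u\|$.

Write $\bb_j$ as an integral of the Hessian. Condition (T4) gives
\[
\E\|\Delta_j-\tau\bb_j\|\le((\I-\tau\B)u)_j+\tau L(\A v)_j .
\]
The matrix $\B$ is positive definite with nonpositive off-diagonal entries, so $\B\preceq2\operatorname{diag}(\B)\preceq2L\I$. Thus $\|\I-\tau\B\|\le1-\lambda_H\tau$, and $\|u^+\|\le(1-\lambda_H\tau+C\tau\eps)\|u\|$. Iterating proves \eqref{eq:TMM}.

(b) The Hessian is $\I+(1-\cos(x_1+2x_2))\,(1,2)^T(1,2)$. It is bounded, Lipschitz and at least $\I$. Changing the sign of its off-diagonal entries preserves its eigenvalues and gives a matrix $\B(\x)$ for (T4).

An update of coordinate $j$ has increment $-\tau g_j+\sqrt{2\tau}\xi-(1-\chi)h_j$. By Lemma~\ref{lem:acc}(1) and (2), $\E[(1-\chi)|h_j|]=O(\tau^{3/2})$, uniformly in the state. Since $g_2$ is Lipschitz, a sweep from $\x$ has mean
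\[
\x-\tau\bigl(g_1(\x),\,g_2(x_1-\tau g_1(\x),x_2)\bigr)+O(\tau^{3/2}),
\]
uniformly in $\x$. Let $\varpi=3.14\ldots$ be the first positive zero of the sine. Choose $\z^0$ with $z^0_1=\varpi/\tau-\varpi$ and $z_1^0+2z_2^0=\varpi$. Then $\tau g_1(\z^0)=\varpi$, so for $\z^0$ the function $g_2$ is evaluated at a point where $x_1+2x_2=0$.

Let $\x^0=\z^0+\Delta$ with $\Delta=(\frac14,-\frac38)$, and put $s=\Delta_1+2\Delta_2=-\frac12$. We obtain
\[
\E\x^1-\E\z^1=\Delta-\tau\bv+O(\tau^{3/2}),\qquad\bv=\bigl(\Delta_1+s+\sin s,\ \Delta_2+2s-2\sin s\bigr).
\]
Here
\[
\langle\Delta,\bv\rangle=\|\Delta\|^2+s^2+(\Delta_1-2\Delta_2)\sin s=\tfrac{29}{64}-\sin\tfrac12<0,
\]
because $\sin\frac12\ge\frac{23}{48}$. For small $\tau$, every coupling therefore satisfies
\[
\sum_j(\E|x_j^1-z_j^1|)^2\ge\|\E\x^1-\E\z^1\|^2>\|\Delta\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Apply \eqref{eq:main} with $w_j=e^{-\theta\operatorname{dist}(i,j)}+c$, and let $c\downarrow0$. We have $L\theta^2+C\eps\le\lambda/2$. The covariance of $\pi$ is at most $\lambda^{-1}\I$ by the Brascamp--Lieb inequality \cite{BL}, so $\E\|\x_j^0-\z_j^0\|^2\le\|\x_j^0-\bar\x_j\|^2+q/\lambda$.

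(b) Let $f(\x)=\langle\bu,\x\rangle$ with $\|\bu\|=1$. Let $\phi$ be bounded with mean zero under $\pi$, and put $\mu_s=(1+s\phi)\pi$ for small $s>0$. Talagrand's inequality \cite{OV} gives
\[
W_2(\mu_s,\pi)^2\le\frac2\lambda\operatorname{KL}(\mu_s\,|\,\pi)=\frac{s^2}\lambda\operatorname{Var}_\pi\phi+O(s^3).
\]
For the stationary chain, $s\operatorname{Cov}(\phi(\x^0),f(\x^k))=\int f\,d(\mu_sP^k-\pi)$. Apply \eqref{eq:W2} and let $s\downarrow0$ to get
\[
|\operatorname{Cov}(\phi(\x^0),f(\x^k))|\le(1-\lambda\tau/2)^k(\operatorname{Var}_\pi\phi/\lambda)^{1/2}.
\]
By approximation in $L^2(\pi)$, this also holds for $\phi=f$. Integration by parts gives $\operatorname{Cov}_\pi(f,\partial_{\bu}U)=1$ and $\int(\partial_{\bu}U)^2d\pi=\int\partial_{\bu}^2U\,d\pi\le L$, so $\operatorname{Var}_\pi f\ge1/L$. The autocorrelation at lag $k$ is thus at most $\sqrt{L/\lambda}\,(1-\lambda\tau/2)^k$ in absolute value. The integrated autocorrelation time is one plus twice the sum of the autocorrelations over $k\ge1$, and the claim follows.
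\end{proof}

\end{document}
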